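# The Cost of Moving Multipliers in Primal–Dual Diffusion Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal–dual inference (PDI) samples under average constraints by changing a Lagrange multiplier while a diffusion model denoises. This paper determines how much error these changes can cause. We consider $d$ Lipschitz constraints on a convex body of arbitrary dimension, a constant-rate noise schedule, and the limit of many steps. Suppose that every multiplier used indexes a Gibbs distribution whose log-density ratio to the optimum oscillates by at most $\Delta$. Each such distribution is within $\Delta^2/8$ of the optimum in KL divergence. Nevertheless, with exact scores, the worst-case KL divergence of the output from that of an oracle sampler is $\exp(\Theta(d\Delta^2))-1$ for $d\ge2$ and $\Delta\le1$. For large $\Delta\le d$ it is $\exp(d\,e^{\Theta(\Delta)})$. The upper bounds hold for every rule that selects the multipliers. The lower bounds are attained by PDI itself, on high-dimensional instances where it starts and ends at the optimal multiplier. We also determine the corresponding dependence on the Euclidean dual error, which is doubly exponential when that error is large.

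## 1 Introduction

Diffusion models are increasingly used for optimization problems whose solutions are distributions. With an entropy regularizer and constraints that hold on average, the solution belongs to a Gibbs family indexed by a Lagrange multiplier. Finding the right multiplier requires samples, and sampling requires a multiplier. Hadou et al. (2026) address this with primal–dual inference (PDI), which takes one dual ascent step at every denoising step.

Their analysis has two stages. The first shows that the multipliers approach a neighborhood of the optimum. The second converts this dual accuracy into a KL bound against an oracle sampler that uses the optimal multiplier throughout. The conversion depends on the Lipschitz constant of the score in the multiplier, which can be arbitrarily large.

One might expect this constant to be an artifact of the proof. If all the Gibbs distributions visited are nearly equal, a sampler that alternates between their exact scores should produce something close to them. Indeed, Hadou et al. interpret their ablations by likening the output to a mixture induced by the changing multiplier.

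We show that this expectation fails in the worst case, and we find the correct conversion up to absolute constants. A fixed multiplier has a bounded total influence on a sample. A moving multiplier can use the influence of one group of constraints to restore that of another, and can repeat this exponentially many times.

We make the following contributions, under the regularity conditions and noise schedule of Section 3 and as the number of steps grows.

**(C1)** We bound the primal error of any multiplier rule by its largest dual error and its score error. The bound involves neither the dimension nor any Lipschitz constant (Theorem 1).

**(C2)** We construct instances on which PDI, with exact scores and population dual updates, matches this bound up to constants in the exponent (Theorem 2). For $d\ge 2$ constraints and accuracy $\Delta\le1$, the threshold is $\Delta\asymp d^{-1/2}$. Beyond it the error grows exponentially in $d\Delta^2$.

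**(C3)** We show that, on suitable instances, the dual update of PDI follows any prescribed schedule of vertices of the multiplier box (Proposition 2).

## 2 Related Work

**Constrained sampling with Lagrangian duals.** Khalafi et al. (2024) update multipliers during training, and Chamon et al. (2024) update them along a Langevin chain. Lempereur et al. (2026) steer a diffusion to match moments. For discrete diffusion, Tomasi et al. (2026) bound the violation and regret of a moving multiplier, and Tan et al. (2026) bound the terminal error of a state-dependent one. Our closest reference is Theorem 2 of Hadou et al. (2026). We know of no earlier matching bounds for the error caused by switching among exact Gibbs scores.

**Errors of diffusion samplers.** Liang et al. (2024) bound the effect of mismatched scores, and Dandapanthula and Boffi (2026) study the bias of plug-in reward guidance. Xun and Price (2026) and Kou and Wang (2026) prove query and round lower bounds for approximate scores. Our lower bound has exact scores and persists as the number of steps grows.

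**Pasting of measures and information identities.** Switching between conditional laws is known as pasting, and it can leave the original family (Epstein and Schneider, 2003; Delbaen, 2006). We quantify this effect for Gibbs families. Our exponential potential is a standard device for BMO martingales (Kazamaki, 1994). We also use stochastic localization (Eldan, 2013; Montanari, 2023) and a form of the information identity of Duncan (1970). Aghapour et al. (2026) use entropy to obtain dimension-free discretization bounds. Our instances exploit the fact that features are decided in separate noise windows (Li and Chen, 2024).

## 3 Constrained Diffusion Models

Given $f_0:\mathcal X\to\mathbb R$, $f:\mathcal X\to\mathbb R^d$ and $\beta>0$, the problem is

$$\min_\mu\ \mathbb E_\mu[f_0]-\beta\mathcal H(\mu)\quad\text{subject to}\quad \mathbb E_\mu[f]\preceq0,$$

where $\mathcal H$ is differential entropy. Its solution is $\mu^\star=\mu^\dagger_{\lambda^\star}$, where $\lambda^\star$ is an optimal multiplier and

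$$\mu^\dagger_\lambda(x)\propto\exp\big(-(f_0(x)+\lambda^\top f(x))/\beta\big).$$

We call an instance *regular* if the following hold:

- The domain $\mathcal X\subset\mathbb R^p$ is compact and convex with nonempty interior.
- The cost $f_0$ is bounded and measurable, and $f$ is Lipschitz with $\|f\|\le R$.
- Slater's condition holds, and $\lambda^\star\in\Lambda=[0,\lambda_{\max}]^d$.

### 3.1 Primal–Dual Inference

We use the variance-preserving schedule with $b=c_b/T$ and $a=1-b$, for a fixed $c_b>0$. At inference step $t$, put $\alpha_t^2=a^{T-t}$ and $\sigma_t^2=1-\alpha_t^2$. Let $s_t(\cdot|\lambda)$ be the score of $\alpha_tX+\sigma_t\epsilon$, with $X\sim\mu^\dagger_\lambda$ and $\epsilon$ an independent standard Gaussian. Given a score model $\hat s$, PDI draws $x_0\sim\mathcal N(0,I)$ and iterates

$$x_{t+1}=a^{-1/2}\big(x_t+b\,\hat s(x_t,t,\lambda_t)\big)+\sqrt b\,\epsilon_t,\tag{PDI-P}$$

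$$\lambda_{t+1}=\Pi_\Lambda\big[\lambda_t+\eta\,\mathbb E f(\hat y_t)\big].\tag{PDI-D}$$

Here $\Pi$ denotes projection, the $\epsilon_t$ are independent standard Gaussians, and $\hat y_t=\Pi_{\mathcal X}[(x_t+\sigma_t^2\hat s)/\alpha_t]$ is the Tweedie estimate. This is the population form analyzed by Hadou et al. (2026).

Let $p_T$ be the law of $x_T$. The *oracle* runs (PDI-P) with exact scores and $\lambda_t\equiv\lambda^\star$, and its output law is $p_T^\star$. A *multiplier rule* is any way of choosing $\lambda_t\in\Lambda$ before $\epsilon_t$ is drawn. It may be random and may depend on other samples in an ensemble.

### 3.2 Dual Accuracy

We measure dual error in two ways. Write $\operatorname{osc}=\max-\min$. A multiplier $\lambda$ is

$$\Delta\text{-accurate if }\ \operatorname*{osc}_{\mathcal X}\frac{(\lambda-\lambda^\star)^\top f}{\beta}\le\Delta,\qquad \Gamma\text{-close if }\ \frac{R\|\lambda-\lambda^\star\|}{\beta}\le\Gamma .$$

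The first notion depends only on the two Gibbs distributions. It implies $e^{-\Delta}\le d\mu^\dagger_\lambda/d\mu^\star\le e^{\Delta}$ and $D_{\rm KL}(\mu^\dagger_\lambda\|\mu^\star)\le\Delta^2/8$, and mixtures inherit both bounds. The second uses the norm in which dual convergence is usually stated. A $\Gamma$-close multiplier is $2\Gamma$-accurate.

## 4 Convergence Analysis

We begin with the guarantee that dual accuracy provides.

**Theorem 1 (Primal Convergence).** *Fix a regular instance. For each $T$, run (PDI-P) with any multiplier rule, and suppose that $\mathbb E\|\hat s(x_t,t,\lambda_t)-s_t(x_t|\lambda_t)\|^2\le\varepsilon^2$ for all $t$. Set*

- *$B=3d\sinh^2\Delta$ if all $\lambda_t$ are almost surely $\Delta$-accurate, or*
- *$B=2\sinh^2(2\Gamma)$ if all $\lambda_t$ are almost surely $\Gamma$-close.*

*In either case,*

$$\limsup_{T\to\infty}D_{\rm KL}(p_T\|p_T^\star)\le e^B-1+c_b(1+e^B)\,\varepsilon^2 .$$

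The proof is in Appendix A.2. For $\Gamma\le1$ the bound is $O(\Gamma^2+c_b\varepsilon^2)$ with an absolute constant. It needs neither strong dual concavity nor a Lipschitz assumption on the score model. Any bias in the dual update enters only through $\Delta$ or $\Gamma$. Our main result is that the rapid growth of the bound cannot be avoided.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Fix $c_b>0$ and either*

- *(a) $d\ge2$ and $0<\Delta\le d$, with $\Phi=c\,d\sinh^2(c\Delta)$, or*
- *(b) $\Gamma>0$, with $\Phi=c\sinh^2(c\Gamma)$.*

*There is a regular instance whose dual function is strongly concave on $\Lambda$, with $d$ constraints in case (a) and at most $2+\Gamma$ in case (b), on which the following holds. Run PDI with exact scores, $\lambda_0=\lambda^\star$, and step sizes $\eta=\eta_T$ satisfying $\eta T\to\infty$. Then, for all large $T$:*

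1. *Every iterate is $\Delta$-accurate in case (a) and $\Gamma$-close in case (b), and $\lambda_T=\lambda^\star$.*
2. *$D_{\rm KL}(p_T\|p_T^\star)\ge e^\Phi-1$.*
3. *If $\Phi\ge1$, some event has probability at least $2/3$ under $p_T$ and at most $\exp(-e^\Phi)$ under both $p_T^\star$ and $\mu^\star$.*

The proof is in Appendix A.5. The step-size condition covers both choices in Hadou et al. (2026), a constant and a multiple of $T^{-1/2}$.

Let $\mathcal K(d,\Delta)$ be the supremum of $\limsup_T D_{\rm KL}(p_T\|p_T^\star)$ over regular instances with $d$ constraints and over $\Delta$-accurate rules, with exact scores. Define $\mathcal K'(\Gamma)$ in the same way for $\Gamma$-close rules and any number of constraints. The two theorems give the following.

**Corollary 1 (Worst-Case Error).** *For $d\ge2$, $0<\Delta\le d$ and $\Gamma>0$,*

$$c\,d\sinh^2(c\Delta)\le\log\big(1+\mathcal K(d,\Delta)\big)\le3d\sinh^2\Delta,$$

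$$c\sinh^2(c\Gamma)\le\log\big(1+\mathcal K'(\Gamma)\big)\le2\sinh^2(2\Gamma).$$

These bounds do not contradict those of Hadou et al., whose constants depend on the instance. They show what removing that dependence costs. Dual accuracy gives a small error on every instance only when $\Delta\lesssim d^{-1/2}$ or $\|\lambda_t-\lambda^\star\|\lesssim\beta/R$.

The mixture interpretation also fails in general. In case (a), any mixture of the visited Gibbs distributions gives the event in part 3 probability at most $\exp(\Delta-e^\Phi)$.

## 5 Worst-Case Instances

We first construct a bad schedule for sampling bits one at a time. We then build a diffusion problem on which PDI follows that schedule.

### 5.1 Switching Between Distributions on Bits

Let $F:\{\pm1\}^P\to[-1,1]^d$ and let $A_1,\dots,A_d>0$ be amplitudes. For $v\in\{0,1\}^d$, put $\pi_v(\omega)\propto\exp\big(\sum_jv_jA_jF_j(\omega)\big)$. A schedule $v_1,\dots,v_P$ defines the *switched law*

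$$\bar\pi(\omega)=\prod_{q=1}^P\pi_{v_q}(\omega_q\mid\omega_{<q}).$$

Fix integers $k\ge1$, $N\ge0$ and $d\ge2k+2N$, and a number $\theta\in(0,1]$. Set

$$L=k2^N,\qquad\gamma=(7/8)^N\theta/5,\qquad Q=L\gamma^2,\qquad n=\max\{1,\lfloor e^{Q/2}/4\rfloor\}.$$

**Bits.** First come $n+1$ *rounds*. Round $r$ consists of the $L$ bits $\omega_{r,i,j}$, with $i\in\{\pm1\}^N$ and $1\le j\le k$. It *passes* if their sum is positive and *fails* otherwise. Next comes an *address* $I\in\{\pm1\}^N$. Last comes one private bit for each constraint.

**Constraints.** For a parity $g\in\{0,1\}$, let $r_g$ be the first round $r\equiv g\pmod 2$ such that $r\ge n$ or round $r+1$ fails. Thus $r_g$ depends only on rounds of the opposite parity. We use three kinds of functions:

- $2k$ *readouts* $\omega_{r_g,I,j}$, indexed by $(g,j)$, with amplitude $2\theta$;
- $2N$ *selectors* $\pm I_l$, for $1\le l\le N$, with amplitude $2$;
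- $d-2k-2N$ zero functions, with amplitude $2\theta$.

Each component of $F$ is the average of one of these functions and its private bit. The private bits make $1,F_1,\dots,F_d$ linearly independent.

**Schedule.** For the bit $\omega_{r,i,j}$ with $r\le n$, switch on the readout $(r\bmod2,\,j)$ and the $N$ selectors $i_lI_l$. For all other bits take $v=0$.

**Proposition 1 (Amplification).** *Under $\bar\pi$, each of the $nL$ bits in rounds $1,\dots,n$ has mean at least $3\gamma/4$. If $Q\ge3$, these rounds all pass with probability at least $3/4$.*

The proof is in Appendix A.3. Each readout biases the current round slightly, and together they make it pass almost surely. A pass moves the readouts of the other parity to a fresh round, where they can act again. This continues for about $e^{Q/2}$ rounds. The selectors let one readout act on $2^N$ different bits per round, which produces the second exponential.

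### 5.2 Realizing a Schedule with PDI

Put $v_0=v_{P+1}=0$, and write $\vee$ for the coordinatewise maximum.

**Proposition 2 (Realization).** *Fix any $F$, amplitudes and schedule as at the start of Section 5.1, and fix $c_b,\zeta>0$. There is a regular instance on a box in $\mathbb R^{2P+1}$ with $\beta=\lambda_{\max}=1$, $\lambda^\star=0$ and $|f_j|\le3A_j$, on which the following holds. If $\eta T\to\infty$, then for all large $T$, PDI with exact scores and $\lambda_0=0$ satisfies:*

1. *$\lambda_T=0$, and for each $t$ there is a $q$ with $\lambda_t\preceq v_q\vee v_{q+1}$.*
2. *The signs of the even-numbered coordinates of $x_T$ have a law within $\zeta$ of $\bar\pi$ in total variation.*

*These signs are uniform under $p_T^\star$ and under $\mu^\star$. If $1,F_1,\dots,F_d$ are linearly independent, the dual function is strongly concave on $\Lambda$.*

The proof is in Appendix A.4. The coordinates have widely separated scales, so the diffusion decides them in order. The odd-numbered ones act as clocks. The Tweedie estimate reveals how many clocks have been decided, and $f$ is chosen so that the dual update then moves to the next vertex of the schedule.

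## 6 Conclusions

We determined, up to absolute constants, how dual accuracy controls the output of a diffusion sampler with a moving multiplier. The error is quadratic in the dual error below a threshold. Above it, the error can be exponential in the number of constraints and doubly exponential in the dual error, and PDI attains this behavior.

The results have limitations. The hard instances have dimension at least exponential in $\Phi$ and need far more steps than are used in practice. Their constraints are slack at the optimum, and the schedule is encoded in the values of $f$ between the modes. They therefore limit general guarantees and say nothing about typical instances. We do not match the constants, and we leave the order of $\mathcal K(d,\Delta)$ open for $d=1$ and for $\Delta>d$.

## A Analytical Proofs

### A.1 Preliminaries

Put $u_t=\alpha_t^2/\sigma_t^2$, $Y_t=\alpha_tx_t/\sigma_t^2$, $h_t=u_{t+1}-u_t$ and $\kappa_t=\sigma_t^2/\sigma_{t+1}^2$. Let $m_\lambda(y,u)$ be the mean of the posterior proportional to $e^{y^\top x-u\|x\|^2/2}\mu^\dagger_\lambda(dx)$. Tweedie's formula reads

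$$s_t(x_t|\lambda)=\big(\alpha_tm_\lambda(Y_t,u_t)-x_t\big)/\sigma_t^2 .$$

Since $\sigma_t^2-b=a\sigma_{t+1}^2$, we have $h_t=\kappa_tb\alpha_t^2/(a\sigma_t^4)$. For $t\le T-2$, (PDI-P) becomes

$$Y_{t+1}=Y_t+h_t\big(m_{\lambda_t}(Y_t,u_t)+e_t\big)+\sqrt{\kappa_th_t}\,\epsilon_t,\qquad e_t=\frac{\sigma_t^2}{\alpha_t}(\hat s-s_t).\tag{1}$$

With exact scores, the last step is $x_T=\hat y_{T-1}+\sqrt b\,\epsilon_{T-1}$.

We have $1\le\kappa_t\le2$. On any bounded range of $u_t$, both $h_t$ and $\kappa_t-1$ are $O(1/T)$. The identity $\log(1+1/u_t)=-(T-t)\log a$ gives three further facts:

- $u_0\le1/(e^{c_b}-1)$.
- Every fixed interval above this value contains $u_t$ for $\Theta(T)$ steps.
- At most $1/(b\bar u)$ steps have $u_t>\bar u$.

**Lemma 1.** *For a regular instance, $\|\nabla_\lambda s_t(x|\lambda)\|$ is bounded uniformly in $x$, $t$, $\lambda\in\Lambda$ and $T\ge2c_b$.*

*Proof.* The posterior has bounded density with respect to $\mathcal N(y/u,I/u)$ conditioned on $\mathcal X$. Since $\mathcal X$ is convex, this conditioned Gaussian has covariance at most $I/u$ (Brascamp and Lieb, 1976). The posterior therefore has total variance $O(1/u)$. As $f$ is Lipschitz, $\nabla_\lambda m_\lambda=-\operatorname{Cov}(X,f(X))/\beta=O(1/u)$. Finally, $\nabla_\lambda s_t=(u_t/\alpha_t)\nabla_\lambda m_\lambda$ and $\alpha_t\ge e^{-c_b}$. ∎

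**Relation to earlier assumptions.** The instances of Theorem 2 satisfy Assumptions 1–5 of Hadou et al. (2026) and the step bound in their Assumption 6. They satisfy Assumption 7 by Lemma 1.

The stability sum in Assumption 6 is finite for each $T$. We do not require it to be bounded uniformly in $T$, because no instance achieves that under our schedule. Indeed, $\nabla_xs_t\succeq-I/\sigma_t^2$, so each of their one-step factors is at least $\sqrt a/\kappa_t$. Products of these factors over the first $T/2$ steps are bounded below, and the sum is $\Omega(T^2)$.

### A.2 Primal Convergence: Proof of Theorem 1

Write $m=m_{\lambda^\star}$ and $\mathcal L=\partial_u+m^\top\nabla_y+\frac12\sum_i\partial_{y_i}^2$. Call a multiplier *admissible* if it satisfies the accuracy hypothesis in force. We may assume $B>0$, since otherwise all admissible multipliers have the same scores and we can take $U=0$ below.

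**Lemma 2 (Potential).** *There is a smooth $U:\mathbb R^p\times(0,\infty)\to[0,B]$, with bounded derivatives of each positive order, such that $\mathcal LU\ge2\|m_\lambda-m\|^2$ for every admissible $\lambda$.*

*Proof.* Fix $(y,u)$ and draw $X$ from the posterior under $\lambda^\star$. Let $Z=f(X)+W$, where $W$ is an independent uniform or Gaussian vector chosen below. Let $\varrho(z;y,u)$ be the density of $Z$, and put $m_z=\mathbb E[X\mid Z=z]$. The mutual information between $X$ and $Z$ is

$$J(y,u)=-\int\varrho\log\varrho\,dz-\mathcal H(W)\ge0.$$

*The information identity.* The set $\{z:\varrho>0\}$ does not depend on $(y,u)$. On it, the derivatives of $\log\varrho$ in $(y,u)$ are differences of cumulants of the bounded vector $(X,-\|X\|^2/2)$, so they are uniformly bounded. Also $\int\varrho|\log\varrho|$ is uniformly bounded, since $\varrho$ is bounded and has bounded second moment. We may thus differentiate under the integral, and $J$ has bounded derivatives.

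The density $\varrho$ is a ratio of two integrals of $e^{y^\top x-u\|x\|^2/2}$. Both solve the backward heat equation, and $m$ is the logarithmic gradient of the denominator. Hence $\mathcal L\varrho=0$ and $\nabla_y\varrho=\varrho\,(m_z-m)$. It follows that

$$\mathcal LJ=-\frac12\int\frac{\|\nabla_y\varrho\|^2}{\varrho}\,dz=-\frac12\,\mathbb E\|m_Z-m\|^2 .$$

*One quantity controls all multipliers.* Put $\psi=(\lambda-\lambda^\star)/\beta$ and $\varphi=e^{-\psi^\top Z}/\mathbb Ee^{-\psi^\top Z}$. Since $W$ is independent of $X$, we have $m_\lambda=\mathbb E[X\varphi]=\mathbb E[m_Z\varphi]$. By Cauchy–Schwarz,

$$\|m_\lambda-m\|^2=\big\|\mathbb E[(m_Z-m)(\varphi-1)]\big\|^2\le-2\operatorname{Var}(\varphi)\,\mathcal LJ .$$

Suppose that $\operatorname{Var}\varphi\le K_1$ and $J\le K_2$ for all $(y,u)$ and all admissible $\lambda$. Then $U=4K_1(K_2-J)$ works, provided $4K_1K_2\le B$.

*Choice of noise.* A variable with mean one and values in $[x,xe^{2D}]$ has variance at most $(xe^{2D}-1)(1-x)$ (Bhatia and Davis, 2000). Maximizing over $x$ bounds this by $\sinh^2D$.

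In the $\Delta$-accurate case, let $W$ be uniform on the convex hull $\mathcal C$ of $f(\mathcal X)$. If $\mathcal C$ has empty interior, take volumes in its affine hull. Then $Z\in2\mathcal C$, so

$$J\le\log\operatorname{vol}(2\mathcal C)-\log\operatorname{vol}(\mathcal C)\le d\log2 .$$

Moreover $\operatorname{osc}\psi^\top Z\le2\Delta$, so $K_1=\sinh^2\Delta$ is valid. Since $4\log2<3$, this case is done.

In the $\Gamma$-close case, let $W\sim\mathcal N(0,\tau^2I)$ with $\tau=R\tanh(\Gamma)/\Gamma$. Then $J\le R^2/(2\tau^2)=\Gamma^2/(2\tanh^2\Gamma)$. Since $\operatorname{osc}\psi^\top f\le2\Gamma$ and $\|\psi\|\le\Gamma/R$,

$$\mathbb E\varphi^2\le\cosh^2\Gamma\;e^{\tanh^2\Gamma}\le\cosh^2\Gamma\,(1+2\tanh^2\Gamma)=1+3\sinh^2\Gamma .$$

Thus $4K_1K_2=6\Gamma^2\cosh^2\Gamma\le2\sinh^2(2\Gamma)$. ∎

*Proof of Theorem 1.* The sampler and the oracle share their initialization and their step covariance $bI$. The chain rule, convexity of KL and data processing give

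$$D_{\rm KL}(p_T\|p_T^\star)\le\frac b{2a}\sum_t\mathbb E\|\hat s-s_t(x_t|\lambda^\star)\|^2\le\frac{c_b\varepsilon^2}a+\frac ba\sum_t\mathbb E\|s_t(x_t|\lambda_t)-s_t(x_t|\lambda^\star)\|^2 .$$

Fix a large $\bar u$. By Lemma 1, the steps with $u_t>\bar u$ contribute $O(1/\bar u)$ to the last term, uniformly in $T$. Every other step contributes at most $h_t\mathbb E\|D_t\|^2$, where $D_t=(m_{\lambda_t}-m)(Y_t,u_t)$.

Let $G=e^U\in[1,e^B]$. Completing the square and using Lemma 2, at $(Y_t,u_t)$ we have

$$\begin{aligned}\mathcal LG+(D_t+e_t)^\top\nabla G&=G\Big(\mathcal LU+\tfrac12\|\nabla U\|^2+(D_t+e_t)^\top\nabla U\Big)\\&\ge G\Big(2\|D_t\|^2-\tfrac12\|D_t+e_t\|^2\Big)\ \ge\ \|D_t\|^2-e^B\|e_t\|^2 .\end{aligned}$$

Now expand $G$ along (1), to first order in $h_te_t$ and to second order in the rest of the increment. The derivatives of $G$ are bounded, and so are $m_{\lambda_t}$ and $\mathbb E\|e_t\|^2$. For $u_t\le\bar u$ this gives

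$$\mathbb E\big[G(Y_{t+1},u_{t+1})-G(Y_t,u_t)\big]\ge h_t\,\mathbb E\big[\|D_t\|^2-e^B\|e_t\|^2\big]-O(T^{-3/2}).$$

Also $h_t\mathbb E\|e_t\|^2\le\kappa_tb\varepsilon^2/a$. Summing over these steps,

$$\sum_{u_t\le\bar u}h_t\mathbb E\|D_t\|^2\le e^B-1+e^Bc_b\varepsilon^2+o(1).$$

Let $T\to\infty$ and then $\bar u\to\infty$. ∎

### A.3 Amplification: Proof of Proposition 1

Consider the bit $\omega_{r,i,j}$ with $r\le n$, and let $g=r\bmod2$. The private bits factor out of its scheduled law $\pi_v$. What remains is a product law reweighted by $\exp(\theta\,\omega_{r_g,I,j})$. In this product law the round bits are uniform and

$$\Pr(I=i)=\Big(\frac e{e+e^{-1}}\Big)^N\ge(7/8)^N .$$

With expectations under the product law, the conditional mean of the bit under $\pi_v$ is

$$\frac{\mathbb E[\omega_{r,i,j}\,e^{\theta\omega_{r_g,I,j}}\mid\text{past}]}{\mathbb E[e^{\theta\omega_{r_g,I,j}}\mid\text{past}]} .$$

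Flipping $\omega_{r,i,j}$ changes neither $r_g$ nor $I$. All contributions to the numerator therefore cancel except those with $(r_g,I)=(r,i)$. The numerator equals $\sinh\theta\cdot\Pr(I=i)\Pr(r_g=r\mid\text{past})\ge0$, and the denominator is at most $e^\theta$.

Suppose that all rounds before $r$ have passed. Then $r_g\ge r$, with equality if $r=n$ or if round $r+1$ fails. Hence $\Pr(r_g=r\mid\text{past})\ge1/2$, and the conditional mean is at least

$$(7/8)^N(1-e^{-2\theta})/4\ge\gamma .$$

By the Azuma–Hoeffding inequality, round $r$ then fails with conditional $\bar\pi$-probability at most $e^{-L\gamma^2/2}=e^{-Q/2}$.

If $e^{Q/2}\ge4$, and in particular if $Q\ge3$, a union bound shows that rounds $1,\dots,n$ all pass with probability at least $3/4$. Otherwise $n=1$. In both cases, for each $r\le n$, the rounds before $r$ all pass with probability at least $3/4$. The conditional means are always nonnegative, so each bit has mean at least $3\gamma/4$. ∎

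### A.4 Realization: Proof of Proposition 2

We choose $V$ large, then $\delta$ small, then $T$ large. The letter $C$ and the $O(\cdot)$ notation stand for constants depending only on $P$, $F$ and the amplitudes.

**The instance.** Let $p=2P+1$. Take scales $\rho_\ell=\rho_1\delta^{\ell-1}$, with $\rho_1$ so small that $\rho_1^2u_0(1+u_0)\le\delta/2$ for all $T$. Set $\mathcal X=\prod_\ell[-\rho_\ell,\rho_\ell]$ and $z_\ell=x_\ell/\rho_\ell$. Coordinate $2q-1$ is *clock* $q$, and coordinate $2q$ is *data coordinate* $q$. Define the *stage*

$$S(z)=\sum_{q=1}^{P+1}\min\{1,(16|z_{2q-1}|-1)_+\}.$$

Let $v(\cdot)$ interpolate $v_0,\dots,v_{P+1}$ linearly on $[0,P+1]$. Let $\tilde F(z)$ be the multilinear extension of $F$, evaluated at the numbers $8z_{2q}$ clipped to $[-1,1]$. With $M=V+1/\delta$, put

$$f_0=-M\sum_\ell|z_\ell|,\qquad f_j=A_j\big(4\,v(S)_j-2-\tilde F_j\big).$$

Then $f$ is Lipschitz, $|f_j|\le3A_j$, and

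$$v(S)_j=1\ \Rightarrow\ f_j\ge A_j,\qquad v(S)_j=0\ \Rightarrow\ f_j\le-A_j.\tag{2}$$

On the *core*, where all $|z_\ell|\ge1/8$, we have $f_j=-A_j(2+F_j(\omega))$ with $\omega_q=\operatorname{sign}z_{2q}$.

The distribution $\mu^\dagger_0$ is a product of symmetric laws and gives the core probability $1-O(\delta)$. It is thus strictly feasible, so $\lambda^\star=0$. The oracle's coordinates are also independent and symmetric, which proves the claim about uniform signs.

Under the linear independence hypothesis, the formula on the core shows that $\operatorname{Cov}_{\mu^\dagger_\lambda}(f)$ is nonsingular. This matrix is the negative Hessian of the dual function. Compactness of $\Lambda$ then gives strong concavity.

**Local variables.** For coordinate $\ell$, put $\xi=\rho_\ell Y_\ell$, $w=\rho_\ell^2u$ and $\hat z=(m_\lambda)_\ell/\rho_\ell$. By (1),

$$\xi_{t+1}=\xi_t+\Delta w_t\,\hat z_t+\mathsf n_t,\qquad\Delta w_t=w_{t+1}-w_t,\qquad\mathsf n_t\sim\mathcal N(0,\kappa_t\Delta w_t).$$

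The *window* of $\ell$ consists of the steps with $\delta\le w_t\le V$. For $\delta<1/V$, the windows occur in order and are separated by gaps of $\Theta(T)$ steps. During a window, earlier coordinates have $w\ge1/\delta$ and later ones have $w<\delta$.

The posterior is the product of the laws

$$\nu_\ell(dz)\propto e^{M|z|+\xi z-wz^2/2}\,dz\quad\text{on }[-1,1],$$

reweighted by $e^{-\lambda^\top f}\in[1/C,C]$. Its $\ell$-th marginal is proportional to $H(z)\nu_\ell(dz)$, where $H\in[1/C,C]$ is the integral of this weight over the other coordinates. For a clock, $H$ is even.

**Lemma 3.** *The following hold for every $\lambda\in\Lambda$.*

1. *For a clock, $|\hat z|\le|\xi|$.*
2. *Suppose that $w\le V$, $|\vartheta|\le C$, and $\frac12\log(H(y)/H(-y))=\vartheta+O(\delta^{1/3})$ for $y\in[1/8,1]$. Then $\hat z=\tanh(\xi+\vartheta)+O(\delta^{1/3})$, uniformly in $\xi$.*
3. *If $w\ge1$ and $\xi\ge w/4$, then $\nu_\ell(z<1/8)\le C/\sqrt w$ and $\hat z\ge\min\{\xi/w,1/2\}-C/\sqrt w$. The mirror statement holds for $\xi\le-w/4$.*

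*Proof.* Given $|z|=y$, the posterior mean of $z$ is $y\tanh\big(\xi y+\frac12\log(H(y)/H(-y))\big)$. This gives part 1.

For part 2, the log-density of $|z|$ under $\nu_\ell$ has derivative $M-wy+\xi\tanh(\xi y)\ge1/\delta$. So $|z|$ stochastically dominates the law proportional to $e^{y/\delta}$ on $[0,1]$. Hence $\mathbb E(1-|z|)\le C\delta$, also after reweighting by $H$. On $[1/8,1]$, the function $y\mapsto y\tanh(\xi y+\vartheta)$ is Lipschitz uniformly in $\xi$. Part 2 follows.

For part 3, let $r=\min\{\xi/w,1/2\}\ge1/4$. Conditioned on $z>0$, the law $\nu_\ell$ dominates $\mathcal N(r,1/w)$ conditioned on $[0,1]$ in likelihood ratio. Therefore

$$\mathbb E_{\nu_\ell}[(r-z)_+\mid z>0]\le C/\sqrt w,\qquad\nu_\ell(z<1/8\mid z>0)\le C/\sqrt w .$$

The density at $-y$ is $e^{-2\xi y}$ times the density at $y$, so

$$\nu_\ell(z<0)\le\mathbb E_{\nu_\ell}[e^{-2\xi z}\mid z>0]\le C/\sqrt w+e^{-w/16}.$$

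Thus $\nu_\ell(z<1/8)$ and $\mathbb E_{\nu_\ell}(r-z)_+$ are $O(w^{-1/2})$. Reweighting by $H$ costs a constant factor. ∎

**Ideal chains.** For each coordinate in turn, define a chain $\xi^\circ$ that is zero at the first step of its window and follows

$$\xi^\circ_{t+1}=\xi^\circ_t+\Delta w_t\tanh(\xi^\circ_t+\vartheta)+\mathsf n_t$$

through the window. For a clock, take $\vartheta=0$. For data coordinate $q$, take

$$\tanh\vartheta=\mathbb E_{\pi_{v_q}}[\omega_q\mid\omega_{<q}=\omega^\circ_{<q}],$$

and let $\omega_q^\circ$ be the sign of the chain's final value.

Conditionally on the past, the chain converges in law as $T\to\infty$ to the solution of $d\xi=\tanh(\xi+\vartheta)\,dw+dB_w$ started at zero. By Girsanov's formula, this solution has density proportional to $\cosh(\xi+\vartheta)e^{-\xi^2/2w}$ at time $w$. That is the mixture of $\mathcal N(\pm w,w)$ with weights $(1\pm\tanh\vartheta)/2$. The elapsed time tends to $V-\delta$, and $\vartheta$ takes finitely many values. For large $T$, the law of $\omega^\circ$ is therefore within $O(1/V)$ of $\bar\pi$.

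**The good event.** Let $\mathcal G$ be the event that, for every coordinate:

- $\xi_0$ plus the accumulated noise stays within $\delta^{1/3}/2$ of zero until the window starts;
- the ideal chain ends with $|\xi^\circ|\ge0.6V$;
- after the window, all partial sums of $\mathsf n_t/w_{t+1}$ are at most $1/16$ in absolute value.

The sum in the first item has variance $O(\delta)$. The sum in the third has variance at most $2\sum\Delta w_t/w_{t+1}^2\le2/V$. Kolmogorov's maximal inequality and the limit above give

$$\Pr(\mathcal G^c)=O(\delta^{1/3}+1/V).$$

The event $\mathcal G$ does not depend on the multipliers. It has three consequences.

*Before the window.* Since $|\hat z|\le1$, we have $|\xi_t|\le\delta^{1/3}$ up to the first step of the window.

*During the window.* Suppose that the hypothesis of Lemma 3(2) holds throughout, with the $\vartheta$ of the ideal chain. Gronwall's inequality gives $|\xi-\xi^\circ|\le Ce^V\delta^{1/3}\le1$. The coordinate then leaves its window with $|\xi|\ge w/2$ and with the sign of $\xi^\circ$.

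*After the window.* Suppose that it leaves with $r_t:=\xi_t/w_t\ge1/2$; the other sign is symmetric. While $r_t\ge1/4$, Lemma 3(3) gives

$$r_{t+1}\ge\min\{r_t,1/2\}-\frac{C\,\Delta w_t}{w_{t+1}\sqrt{w_t}}+\frac{\mathsf n_t}{w_{t+1}} .$$

The middle terms sum to at most $2C/\sqrt V$ in magnitude. Summing from the last time at which $r\ge1/2$ shows inductively that $r_t\ge1/2-2C/\sqrt V-1/8\ge1/4$. Hence, at all remaining steps, $\hat z_t\ge1/8$ and $\nu_\ell(z<1/8)\le C/\sqrt{w_t}$. We call such a coordinate *frozen*.

**The multipliers.** For a clock, Lemma 3(2) applies with $\vartheta=0$ whatever the multiplier is. On $\mathcal G$, each clock thus has $|\hat z|\le1/16$ before its window, by Lemma 3(1), and is frozen afterwards. Consequently the stage of $\hat y_t$ is:

- $0$ before the first window;
- in $[q,q+1]$ during the window of clock $q+1$;
- $q$ after the window of clock $q$ and before that of clock $q+1$, if there is one.

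Take $\Pr(\mathcal G^c)\le1/8$. By (2), $\mathbb Ef_j(\hat y_t)\ge A_j/2$ whenever $v(\cdot)_j=1$ on the current range of stages. Likewise $\mathbb Ef_j(\hat y_t)\le-A_j/2$ whenever $v(\cdot)_j=0$ on that range.

Each gap has $\Theta(T)$ steps and $\eta T\to\infty$. So $\lambda_t$ reaches $v_q$ in the gap after the window of clock $q$, and stays there until the window of clock $q+1$ begins. Components with $v_{q,j}=v_{q+1,j}=0$ remain zero during the ensuing transition. After the last clock, $\lambda_t$ reaches $v_{P+1}=0$. This proves part 1.

**The data coordinates.** We show by induction that, on $\mathcal G$, data coordinate $q$ freezes with sign $\omega_q^\circ$. Throughout its window the multiplier equals $v_q$.

Each earlier coordinate is frozen and has $w\ge1/\delta$. Its law $\nu_\ell$ puts mass $1-O(\sqrt\delta)$ on points with $|z|\ge1/8$ and the frozen sign. Each later coordinate has $|\xi|\le\delta^{1/3}$ and $w\le\delta$. Its law $\nu_\ell$ is within $O(\delta^{1/3})$ in total variation of a symmetric law on $\{|z|\ge1/8\}$.

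By the formula for $f$ on the core, for $y\ge1/8$ we obtain

$$H(\pm y)=\big(1+O(\delta^{1/3})\big)\,H_0\sum_{\omega_{>q}}\pi_{v_q}(\omega^\circ_{<q},\pm1,\omega_{>q}),$$

where $H_0$ depends on neither $y$ nor the sign. This is the hypothesis of Lemma 3(2) with the $\vartheta$ of the ideal chain, which completes the induction.

The last step adds noise of variance $b\to0$ to $\hat y_{T-1}$. So the data signs of $x_T$ equal $\omega^\circ$ except with probability $\Pr(\mathcal G^c)+o(1)$. Choosing $V$, $\delta$ and $T$ in this order proves part 2. ∎

### A.5 Lower Bound: Proof of Theorem 2

Apply Proposition 2 to the construction of Section 5.1, with $\zeta=\gamma/100$.

**Primal error.** By Proposition 1, each of $nL$ output signs has mean at least $3\gamma/4-2\zeta=0.73\gamma$. Under the oracle these signs are independent and uniform. KL divergence from a product measure is at least the sum of the marginal divergences. With Pinsker's inequality and $n\ge e^{Q/2}/8$, this gives

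$$D_{\rm KL}(p_T\|p_T^\star)\ge\frac{nL(0.73\gamma)^2}2\ge\frac{Qe^{Q/2}}{32}\ge\frac{e^{Q/2}-1}{16}\ge e^{Q/32}-1.\tag{3}$$

Suppose that $Q\ge32$, and consider the event that rounds $1,\dots,n$ all pass. It has probability at least $3/4-\zeta\ge2/3$ under $p_T$. Under $p_T^\star$ and $\mu^\star$, its probability is at most $2^{-n}\le\exp(-e^{Q/32})$. Parts 2 and 3 will therefore follow from $Q\ge32\Phi$.

**Dual error.** By Proposition 2(1), $\lambda_T=\lambda^\star$. At any step, only two readouts and the $2N$ selectors can have nonzero multipliers. Since $\operatorname{osc}f_j\le6A_j$, every iterate is $24(\theta+N)$-accurate.

If $k=1$ and $d=2+2N$, we also have $\|\lambda_t\|\le\sqrt{2+2N}$, and we may take $R=3\sqrt{8(\theta^2+N)}$. Every iterate is then $12\sqrt{(1+N)(\theta^2+N)}$-close.

**Parameters.** Let $\Xi=\Delta$ in case (a) and $\Xi=\Gamma$ in case (b). If $\Xi\le48$, take $N=0$ and $\theta=\Xi/48$. Otherwise take $N=\lfloor\Xi/48\rfloor$ and $\theta=1$. Both dual error bounds are then at most $\Xi$, which proves part 1. Moreover,

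$$Q=\frac{k\,(49/32)^N\theta^2}{25}\ge\frac k{25}\sinh^2(\Xi/500).$$

In case (a), take $k=\lfloor d/2\rfloor-N$. This is at least $d/3$ because $d\ge2$ and $\Delta\le d$. In case (b), take $k=1$ and $d=2+2N\le2+\Gamma$. In both cases $Q\ge32\Phi$ with $c=1/2400$, and (3) completes the proof. ∎
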